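# An extremal property of least squares: the mean number of false minima of a nonlinear system

Claude

*Autonomous unpublished manuscript*

## 1. STATEMENT OF THE PROBLEM

Consider the equations

$$h_i(x)=y_i,\qquad i=1,\dots,r,\tag{1.1}$$

where $r\ge2$ and $h=(h_1,\dots,h_r)$ is of class $C^2$ on an open subset of $\mathbb R^n$. We write $J(x)$ for the Jacobian matrix. Throughout, $K\subset\mathbb R^r$ is a compact convex set with interior points which contains the origin, possibly on its boundary. Its gauge $\|z\|_K=\inf\{t>0\mid z\in tK\}$ turns (1.1) into the problem of minimizing $\|h(x)-y\|_K$.

Hrouda's two minimax problems [1] are of this form. The cube $[0,1]^r$ gives his constrained problem A, and $[-1,1]^r$ gives his problem B. A simplex gives the variant that he credits to Nedoma. The Euclidean unit ball $\mathbb B$ gives least squares.

A descent method may end at a *false minimum*, by which we mean a strict local minimum with a finite positive value. This value is its *level*. As an intuitive argument for his methods, Hrouda suggests that they have fewer stationary points than the sum of squares [1, footnote 33]. We ask: **which body $K$ produces the fewest false minima?**

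A body may happen to suit one right-hand side or one choice of coordinates. We therefore count the false minima of

$$\varphi(x)=\|U^{\mathrm T}(h(x)-y)\|_K\tag{1.2}$$

and integrate over $y\in\mathbb R^r$ (Lebesgue measure) and $U\in O(r)$ (Haar probability measure). The map $h$ is fixed and arbitrary. The total may be infinite, so the comparison will be made locally. We prove the following.

1. Where $J$ has rank $r-1$, no body has a smaller mean number of false minima than the mean number of nondegenerate false minima of least squares. The rank condition is unnecessary if the radii of curvature of $K$ are positive in almost every direction, as they are for the $\ell_p$ norms, $1<p<\infty$. If the least-squares mean is finite and a certain eigenvalue is simple, equality can hold only for balls (Theorem 1).
2. For polytopes, in particular for problems A and B, the mean is infinite wherever the least-squares mean is positive. This holds for every rank (Theorem 2).
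3. For square systems of Kostlan random polynomials of any common degree $d\ge2$, the smallest expected number of false minima over all $K$ is $1-o(1)$ times that of least squares as $n\to\infty$ (Theorem 3).

The nearest earlier work known to us concerns Santaló's problem on the mean number of normals through a point of a convex body. See Hann [2], Hug [3], and the survey and results of Domokos and Lángi [4], which include normed planes. That literature bounds the mean for a given norm, whereas we minimize over the norm. Critical points of the Euclidean norm of a Gaussian map are counted in [5].

When $h$ parametrizes a round sphere, our inequality reduces to the sweeping argument of Heintze and Karcher [6]; see [7] for anisotropic and nonsmooth forms. The new step is the passage from the sphere to arbitrary curvatures of either sign. It rests on an inequality for the Schur–Szegő composition of polynomials (Lemma 4). The interpretation of this composition as an average over orthogonal matrices is due to Marcus, Spielman and Srivastava [8].

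## 2. INEQUALITIES FOR POLYNOMIALS AND MATRICES

Put $N=r-1$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^N$. For a symmetric matrix $X$, let $\det_+X=\det X$ if $X$ is positive definite ($X\succ0$), and $\det_+X=0$ otherwise. This is a continuous function of $X$.

**2.1. Symmetrization.**

**Definition 1.** *$\mathcal P$ is the class of real polynomials $P(\zeta_1,\dots,\zeta_N)$ which are affine in each variable, contain $\zeta_1\cdots\zeta_N$ with coefficient $1$, and do not vanish when all $\operatorname{Im}\zeta_j>0$. For $P\in\mathcal P$ we put*

$$\Gamma(P)=\{\zeta\in\mathbb R^N\mid P(\zeta+s\mathbf 1)>0\ \text{ for all } s\ge0\}.$$

*The function $P_+$ equals $P$ on $\Gamma(P)$ and $0$ elsewhere.*

The first lemma is standard.

**Lemma 1.** *A point lies in $\Gamma(P)$ if and only if $P$ and all its derivatives with respect to sets of distinct variables are positive there. The set $\Gamma(P)$ is open, increasing a coordinate does not lead out of it, and $P=0$ on its boundary.*

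*Proof.* Let $\zeta\in\Gamma(P)$. The zeros $s_i$ of $P(\zeta+s\mathbf 1)$ are real and negative. The real rational function $(\partial_jP/P)(\zeta+s\mathbf 1)$ behaves like $1/s$ at infinity. Its imaginary part is nonpositive for $\operatorname{Im}s>0$, because $P$, as an affine function of its $j$th variable, then has no zero in the upper half-plane. Hence it equals $\sum w_i/(s-s_i)$ with $w_i\ge0$ and $\sum w_i=1$, and it is positive for $s\ge0$.

By Hurwitz's theorem, $\partial_jP$ belongs to the class $\mathcal P$ in the remaining variables. Induction now shows that all the derivatives are positive. Taylor's formula gives the converse and the statement on increasing coordinates, and openness is clear. At a boundary point $\zeta$ we have $P(\zeta+s\mathbf 1)>0$ for all $s>0$ but not for $s=0$, so $P(\zeta)=0$. ∎

Let $\operatorname{Sym}$ denote averaging over all permutations of the variables. Let $S_{ij}$ denote averaging over the identity and the transposition $(ij)$. We use the following theorem of Borcea, Brändén and Liggett ([9, Theorem 4.20], in the form [10, Proposition 1.3]): *if $P\in\mathcal P$, then $S_{ij}P\in\mathcal P$.*

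The next lemma is in the spirit of the interlacing families of [11]. Convexity properties of $\det_+$ were studied by Šverák [12].

**Lemma 2.** *If $P\in\mathcal P$, then $\operatorname{Sym}P\in\mathcal P$, and $\operatorname{Sym}(P_+)\ge\operatorname{Sym}P$ on $\Gamma(\operatorname{Sym}P)$.*

*Proof.* Let $\zeta\in\Gamma(S_{ij}P)$, and form $\zeta^*$ by replacing both $\zeta_i$ and $\zeta_j$ by their maximum. Then $\zeta^*\in\Gamma(S_{ij}P)$. The polynomials $P$ and $S_{ij}P$ agree on the ray $\zeta^*+s\mathbf 1$, so $\zeta^*\in\Gamma(P)$.

Both $\zeta$ and its transpose arise from $\zeta^*$ by lowering a single coordinate. Along such a line $P$ is affine, and by Lemma 1 we stay in $\Gamma(P)$ as long as $P>0$. Thus $P_+\ge P$ at both points. This proves $(S_{ij}P)_+\le S_{ij}(P_+)$.

Apply all the $S_{ij}$ cyclically. They are orthogonal projections in the group algebra, so their products converge to $\operatorname{Sym}$. Hurwitz's theorem gives $\operatorname{Sym}P\in\mathcal P$. The inequality passes to the limit because $\Gamma$ is described by finitely many strict inequalities. ∎

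**2.2. The integral up to the first zero.** Fix real numbers $c_1\ge\dots\ge c_N$ with $c_1>0$. Let $e_k$ be the elementary symmetric functions. Define a linear operator $T$ on polynomials of degree at most $N$, and a number $\nu$, by

$$T(s^k)=\binom Nk^{-1}e_k(c)\,t^k,\qquad \nu=\int_0^{1/c_1}\prod_j(1-c_jt)\,dt .$$

For $0<a_1\le\dots\le a_N$ put

$$g_k(s)=\prod_{j\le k}(a_j-s),\qquad g=g_N .$$

Let $\tau=\tau(a)$ be the first positive zero of $Tg$. With

$$M(\zeta,a)=\operatorname{Sym}\prod_j(\zeta_j+a_j)=\sum_k\binom Nk^{-1}e_k(\zeta)e_{N-k}(a)$$

we have $(Tg)(t)=M(-tc,a)$.

**Lemma 3.** *The polynomial $Tg$ has only real zeros. For $0\le t<\tau$ we have $-tc\in\Gamma(M(\cdot,a))$ and $(Tg_k)(t)>0$ for all $k$. The function $\tau$ is locally Lipschitz, and $a_1/c_1\le\tau\le a_N/c_1$.*

*Proof.* We have $M(\zeta,a)=M(a,\zeta)$ and $M(\zeta+s\mathbf 1,a)=M(\zeta,a+s\mathbf 1)$. By Lemma 2, $M$ belongs to $\mathcal P$ in either argument when the other is real. Hence $(Tg)(t)=t^NM(-c,a/t)\ne0$ for nonreal $t$.

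The ray $-tc$ starts in $\Gamma(M(\cdot,a))$ and cannot leave it before $M$ vanishes. Equivalently, $a\in\Gamma(M(-tc,\cdot))$ for $t<\tau$. Differentiating in $a_{k+1},\dots,a_N$ and using Lemma 1, we get $(Tg_k)(t)>0$.

Lemma 1 also shows that $\tau$ is nondecreasing in each $a_j$. It is homogeneous of degree one, and $\tau(\mathbf 1)=1/c_1$. These three facts give the last assertions. ∎

Put

$$\Lambda(a)=\int_0^{\tau}(Tg)(t)\,dt\Big/\int_0^{a_1}g(s)\,ds .$$

This quotient is continuous and invariant under scaling of $a$, and $\Lambda(\mathbf 1)=r\nu$.

**Lemma 4.** *Let $a_1=1$ and $a(\sigma)=\mathbf 1+\sigma(a-\mathbf 1)$. Then $\Lambda(a(\sigma))$ is nondecreasing for $\sigma\ge0$. In particular*

$$\Lambda(a)\ge r\nu .\tag{2.1}$$

*The inequality (2.1) is strict if $c_1>c_2$ and $a\ne\mathbf 1$.*

*Proof.* Fix $\sigma>0$, and let $a_j,g,g_k,\tau$ refer to $a(\sigma)$. Write $A$ and $B$ for the numerator and denominator of $\Lambda$, and a dot for $\sigma\,d/d\sigma$.

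By homogeneity, $\dot g=Ng-(s-1)g'$. Integration by parts gives $\dot B=rB-g(0)$. Since $\tau$ is Lipschitz and $(Tg)(\tau)=0$, we have $\dot A=\int_0^\tau T\dot g$. Therefore

$$\dot AB-A\dot B=\int_0^\tau T(W'),$$

where

$$W=B(1-s)g+g(0)Q,\qquad Q(s)=\int_1^sg .$$

As $Q(0)=-B$, we can write $W=sf$ with $\deg f\le N$. Checking on monomials shows that $\int_0^\tau T((sf)')=\tau\,(Tf)(\tau)$.

Expand $f$ by Newton's interpolation formula at $a_1,\dots,a_N$. Square brackets will denote divided differences. Those of $(1-s)g/s$ at these nodes vanish, so

$$f=\mathrm{const}\cdot g+g(0)\sum_{k=0}^{N-1}b_kg_k,\qquad b_k=(-1)^k\,(Q/s)[a_1,\dots,a_{k+1}].$$

It follows that

$$\frac{d}{d\sigma}\Lambda(a(\sigma))=\frac{\tau\,g(0)}{\sigma B^2}\sum_{k=0}^{N-1}b_k\,(Tg_k)(\tau).\tag{2.2}$$

By Lemma 3, it suffices to show that $b_k\ge0$. Leibniz's rule for divided differences gives

$$b_k=\sum_{l=1}^{k+1}\frac{D_l}{a_l\cdots a_{k+1}},\qquad D_l=(-1)^{l-1}Q[a_1,\dots,a_l].\tag{2.3}$$

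We claim that $D_l\ge0$. By continuity we may assume that the nodes are distinct. Put $w_i=\prod_{j\le l,\,j\ne i}(a_i-a_j)^{-1}$. Then

$$Q[a_1,\dots,a_l]=\sum_{i\le l}w_iQ(a_i)=\sum_{j=1}^{l-1}\Big(\sum_{i=j+1}^lw_i\Big)\int_{a_j}^{a_{j+1}}g .$$

The $j$th integral has sign $(-1)^j$. The sum in parentheses is the divided difference of $\prod_{i\le j}(s-a_i)^{-1}$ at $a_{j+1},\dots,a_l$. The derivatives of this function alternate in sign for $s>a_j$, so the sum has sign $(-1)^{l-j-1}$. Every term therefore has sign $(-1)^{l-1}$. This proves the claim and the monotonicity.

For strictness, let $l<N$ be the multiplicity of the node $1$. Then

$$D_{l+1}=(-1)^lQ(a_{l+1})/(a_{l+1}-1)^l>0,$$

so $b_{N-1}>0$ for every $\sigma>0$. As $\sigma\to0$,

$$(Tg_{N-1})(\tau)\to\frac1N\prod_{j\ge2}(1-c_j/c_1).\tag{2.4}$$

This limit is positive when $c_1>c_2$. Hence (2.2) is positive for small $\sigma$. ∎

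**2.3. Matrix form.** Let $V\subset\mathbb R^N$ be a subspace of codimension $m$, and let $C$ be a symmetric operator on $V$. For an $N\times N$ matrix $R\succ0$ and $t>0$ put

$$\Delta_t(R)=t^m\det R\cdot{\det}_+\big((R^{-1})_V-tC\big),\tag{2.5}$$

where the subscript means restriction of a quadratic form. If $m=0$, this equals $\det_+(I-tR^{1/2}CR^{1/2})$, and we use that formula for all positive semidefinite $R$.

Let $\bar\Delta_t(R)$ be the mean of $\Delta_t(ORO^{\mathrm T})$ over $O\in O(N)$. Extending the earlier notation, put

$$\nu=\int_0^\infty t^m{\det}_+(I-tC)\,dt,\qquad \omega_\varrho(R)=r\int_0^\varrho{\det}_+(I-tR)\,dt .$$

The number $\nu$ is finite exactly when $C$ has a positive eigenvalue.

**Lemma 5.** *Let $R\succ0$, or let $m=0$ and $R\succeq0$. Then*

$$\int_0^\infty\bar\Delta_t(R)\,dt\ge\nu\,\omega_\infty(R).\tag{2.6}$$

*The inequality is strict if the largest eigenvalue of $C$ is positive and simple and $R$ is not a multiple of $I$. If $m=0$, then for all finite $\varrho,\theta>0$ with $\theta\le\nu\,\omega_\infty(R)$,*

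$$\int_0^\varrho\bar\Delta_t(R)\,dt\ge\theta\,(1-e^{-\varrho/\theta}).\tag{2.7}$$

*Proof.* If $C\preceq0$, then $\Delta_t$ is at least a positive multiple of $t^m$, and at least $1$ when $m=0$. The assertions are then clear. So assume that the largest eigenvalue $c_1$ of $C$ is positive.

1. *$m=0$ and $R\succ0$.* Take $C=\operatorname{diag}c$, and let $a_j$ be the eigenvalues of $R^{-1}$. For each $O$, the polynomial $P(\zeta)=\det(OR^{-1}O^{\mathrm T}+\operatorname{diag}\zeta)$ lies in $\mathcal P$. Its $P_+$ is the corresponding $\det_+$, and $\operatorname{Sym}P=M(\cdot,a)$. Haar measure is invariant under permutation matrices, so Lemmas 2 and 3 give

$$\bar\Delta_t(R)\ge p(t),$$

where $p=\det R\cdot Tg$ on $[0,\tau)$ and $p=0$ afterwards. The integral of $p$ is $\theta_0=\Lambda(a)\,\omega_\infty(R)/r$. Thus Lemma 4 gives (2.6) and its strictness.

Since $Tg$ has only real zeros, $p$ is log-concave, and $p(0)=1$. Hence $p(t)-e^{-t/\theta_0}$ is first nonnegative and then nonpositive. Its integral is zero. This proves (2.7) for $\theta=\theta_0$, and therefore for all smaller $\theta$.

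2. *$m=0$ and $R$ singular.* Apply case 1 to $R+\varepsilon I$ and let $\varepsilon\to0$ with $\varrho$ fixed. We obtain (2.7) for every finite $\theta\le\Lambda_*\omega_\infty(R)/r$, where $\Lambda_*=\liminf\Lambda(a)\ge r\nu$. Letting $\varrho\to\infty$ gives (2.6).

If $R\ne0$, normalize $a_1=1$ and take $\sigma=1/(a_N-1)$, which tends to $0$. Then $a(\sigma)$ tends to a vector $a^*\ne\mathbf 1$ with entries $1$ and $2$. By Lemma 4, $\Lambda_*\ge\Lambda(a^*)>r\nu$ when $c_1$ is simple.

3. *$m>0$ and $R\succ0$.* Extend $C$ by $-L\cdot I$ on $V^\perp$, apply case 1, divide by $L^m$, and let $L\to\infty$. The integrands converge boundedly to those of (2.6) and vanish outside a fixed interval. So (2.6) follows.

Strictness survives this limit. Indeed, $L^{-m}T$ converges, and $1/c_1\le\tau\le a_N(\sigma)/c_1$ for every $L$. The right side of (2.4), divided by $L^m$, has a positive limit. Hence $L^{-m}(Tg_{N-1})(\tau)$ is bounded below by a positive constant for all small $\sigma$ and large $L$. The quantities $b_{N-1}$, $g(0)$ and $B$ in (2.2) do not depend on $L$. ∎

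## 3. THE MEAN NUMBER OF FALSE MINIMA

**3.1. The radii of curvature of $K$.** Let $\psi(u)=\max_{k\in K}\langle u,k\rangle\ge0$ be the support function. Let $du$ be the uniform probability measure on the unit sphere $S^N$, and put $\bar\psi=\int\psi\,du$.

By Alexandrov's theorem, almost every $u\in S^N$ is *regular*: $\psi$ has a second-order Taylor expansion at $u$, and its subdifferential is differentiable there. The Hessian, restricted to $u^\perp$, is the matrix $R(u)\succeq0$ of radii of curvature. For this and other facts on convex bodies see [13]. We use the area formula for maps differentiable at each point of a measurable set [14, 3.1.8 and 3.2.3].

The following lemma is a form of the Heintze–Karcher argument.

**Lemma 6.** *For $0<\varrho\le\infty$,*

$$\int\psi\,\omega_\varrho(R)\,du\ge1-(1-\varrho\bar\psi)_+^{\,r}.\tag{3.1}$$

*If $R(u)$ is a multiple of $I$ for almost every $u$ and $K$ is not a ball, then $\int\psi\,\omega_\infty(R)\,du>1$.*

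*Proof.* For $|z|<1$, let $t=t(z)$ be the largest number with $z+tK\subset\mathbb B$. Then $\langle z,u'\rangle+t\psi(u')\le|u'|$ for all $u'$, with equality at some unit vector $u$. Consequently $\psi$ is differentiable at $u$, and

$$z=u-t\nabla\psi(u),\qquad \psi(u')\le\psi(u)+\langle\nabla\psi(u),u'-u\rangle+\frac{|u'-u|^2}{2t}.$$

Together with convexity, the last bound makes $\nabla\psi$ Lipschitz on the set of contact points $u$ with $t\ge\varepsilon$, for each $\varepsilon>0$. The irregular $u$ therefore account for a null set of points $z$.

At a regular contact point, $tR\preceq I$, and the map $(u,t)\mapsto u-t\nabla\psi(u)$ has Jacobian $\psi\det(I-tR)$. The area of $S^N$ is $r\operatorname{vol}\mathbb B$. By the area formula, the left side of (3.1) is at least the fraction of $\mathbb B$ on which $t(z)\le\varrho$.

The convex set $\{z\mid z+\varrho K\subset\mathbb B\}$, if nonempty, has mean support function at most $1-\varrho\bar\psi$. By Urysohn's inequality it occupies at most the fraction $(1-\varrho\bar\psi)^r$ of $\mathbb B$. This proves (3.1).

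Now let $R=\rho(u)I$ almost everywhere, so that $\omega_\infty(R)=1/\rho$. With $\Delta_S$ the spherical Laplacian, $\psi+\Delta_S\psi/N$ is a nonnegative measure whose absolutely continuous part is $\rho$. By Poincaré's inequality,

$$\int\psi\rho\,du\le\int\big(\psi^2-|\nabla_S\psi|^2/N\big)\,du\le\bar\psi^{\,2}.$$

The second inequality is strict unless $\psi$ is a constant plus a linear function, that is, unless $K$ is a ball. The Cauchy–Schwarz inequality then gives $\int\psi/\rho\,du>1$. ∎

**3.2. A formula for the mean.**

**Definition 2.** *A multiplier of a false minimum $x$ of (1.2), of level $t$, is a unit outer normal $u$ of $tUK$ at $h(x)-y$ such that $J(x)^{\mathrm T}u=0$ and $\langle u,h(x)-y\rangle>0$.*

**Definition 3.** *$\mathcal L$ is the set of pairs $(x,u)$ with $|u|=1$ and $J(x)^{\mathrm T}u=0$ for which $H=\sum u_i\nabla^2h_i(x)$ is positive definite on $\ker J(x)$. For a Borel set $Z\subset\mathcal L$,*

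$$\mu_K(Z)=\iint\#\{\text{false minima }x\text{ having a multiplier }u\text{ with }(x,u)\in Z\}\;dy\,dU .$$

The set $\mathcal L$ depends only on $h$. For least squares, the multiplier is the direction of the residual, and the Hessian of $\frac12|h-y|^2$ is $J^{\mathrm T}J+tH$. So every nondegenerate false minimum of least squares has its pair in $\mathcal L$.

At a point of $\mathcal L$, let $V=\operatorname{im}J\subset u^\perp$ and $m=N-\operatorname{rank}J$. Define a symmetric operator $C$ on $V$ by

$$-\langle w,Cw\rangle=\min\{\xi^{\mathrm T}H\xi\mid J\xi=w\}.\tag{3.2}$$

The minimizer $\xi(w)$ satisfies $H\xi(w)=-J^{\mathrm T}Cw$. We apply the notation of Section 2.3 to these data, with $u^\perp$ in place of $\mathbb R^N$.

Since $H+LJ^{\mathrm T}J\succ0$ for large $L$, the map $(\xi,v)\mapsto H\xi+J^{\mathrm T}v$, $v\perp u$, is onto. Thus $\mathcal L$ is a $C^1$ manifold of dimension $N$. Its tangent vectors are

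$$(\xi,v)=(\xi(w),\,Cw+v'),\qquad w\in V,\quad v'\in u^\perp\cap V^\perp .\tag{3.3}$$

Let $\lambda$ be the volume measure on $\mathcal L$ for the Borel metric $|w|^2+|v'|^2$.

**Lemma 7.** *Suppose that $m=0$ on $Z$, or that $R\succ0$ almost everywhere. Then*

$$\mu_K(Z)\ge\int_Z\nu_K\,d\lambda,\qquad \nu_K=\int\psi(u')\int_0^\infty\bar\Delta_t(R(u'))\,dt\,du' .\tag{3.4}$$

*Equality holds if $\psi$ is positive and of class $C^2$ on $S^N$ with $R\succ0$ everywhere. In particular, $\mu_{\mathbb B}(Z)=\int_Z\nu\,d\lambda$.*

*Proof.* Fix $U$, and for the moment let $\psi$ and $R$ belong to $UK$. Consider the triples $(x,u,t)\in Z\times(0,\infty)$ for which $u$ is regular, $\psi(u)>0$, and $\Delta_t(R(u))$ is defined and positive. Put

$$y=Y(x,u,t)=h(x)-t\nabla\psi(u).$$

Then $\varphi(x)=t$. We show that $x$ is a false minimum. For small $\xi$ and small $v\perp u$,

$$\langle u+v,h(x+\xi)-y\rangle-t\psi(u+v)=\langle v,J\xi\rangle+\tfrac12\xi^{\mathrm T}H\xi-\tfrac t2\langle v,Rv\rangle+o(|\xi|^2+|v|^2).\tag{3.5}$$

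Take $v=(tR_\varepsilon)^{-1}J\xi$, where $R_\varepsilon=R+\varepsilon I$. The quadratic part is then at least

$$\tfrac12\xi^{\mathrm T}\big(H+J^{\mathrm T}(tR_\varepsilon)^{-1}J\big)\xi .$$

By (3.2) and $\Delta_t(R)>0$, this form is positive definite for small $\varepsilon$. Hence $h(x+\xi)-y\notin tUK$, that is, $\varphi(x+\xi)>t$, for all small $\xi\ne0$.

For given $y$, different triples have different $x$. The level $t$ is determined by $x$. If $m=0$, the multiplier is unique because $\ker J^{\mathrm T}$ is a line. If $R(u)\succ0$, it is unique because a second multiplier $u'$ would make $\psi$ linear on the segment from $u$ to $u'$.

In the coordinates (3.3), the differential of $Y$ is

$$w-tR(Cw+v')-\nabla\psi(u)\,dt .$$

The first two terms lie in $u^\perp$, and $\langle u,\nabla\psi(u)\rangle=\psi(u)$. So the Jacobian is $\psi(u)\Delta_t(R(u))$. For $m=0$ this is immediate. For $R\succ0$ it follows on multiplying by $R^{-1}$, which makes the matrix block triangular. The area formula and integration over $U$ now give (3.4).

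In the smooth case, every false minimum counted by $\mu_K(Z)$ satisfies $y=Y(x,u,t)$. The Hessian of $\varphi$ there is $(H+J^{\mathrm T}(tR)^{-1}J)/\psi(u)$, so $(R^{-1})_V-tC\succeq0$. If this matrix is singular, $y$ is a critical value of the $C^1$ map $Y$. Such values form a null set, and equality follows. ∎

**3.3. The comparison.**

**Theorem 1.** *Let $Z\subset\mathcal L$ be a Borel set. Suppose that $\operatorname{rank}J=r-1$ on $Z$, or that $R(u)\succ0$ for almost every $u$. Then*

$$\mu_K(Z)\ge\mu_{\mathbb B}(Z).\tag{3.6}$$

*Suppose in addition that $\mu_{\mathbb B}(Z)<\infty$ and that the largest eigenvalue of $C$ is simple on a part of $Z$ of positive measure $\lambda$. Then the inequality is strict unless $K$ is a Euclidean ball (of any centre and radius).*

*Proof.* By Lemmas 5 and 6, at every point of $Z$,

$$\nu_K\ge\nu\int\psi\,\omega_\infty(R)\,du\ge\nu .\tag{3.7}$$

Lemma 7 gives (3.6).

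If $\mu_{\mathbb B}(Z)<\infty$, the largest eigenvalue of $C$ is positive almost everywhere on $Z$. Consider a point where it is also simple, and suppose that $K$ is not a ball. If $R$ is a multiple of $I$ almost everywhere, then $\nu_K>\nu$ by Lemma 6.

Otherwise, (2.6) is strict on a set of directions of positive measure. Almost all these directions have $\psi>0$, since $\{\psi=0\}$ is a convex cone in whose interior $R=0$. Again $\nu_K>\nu$. ∎

**Theorem 2.** *If $K$ is a polytope and $\mu_{\mathbb B}(Z)>0$, then $\mu_K(Z)=\infty$. No assumption on the rank is needed.*

*Proof.* By Lemma 7, $\lambda(Z)>0$. We may assume that $m$ is constant on $Z$. Choose an $m$-dimensional face $F$ of $K$ not containing the origin, and let $F_0$ be the linear space parallel to it. Let $\mathcal N$ be the set of unit vectors in the relative interior of its normal cone. Then $\psi>0$ on $\mathcal N$.

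Consider the map

$$(x,u,U,k,t)\mapsto(U,y),\qquad y=h(x)-tUk,$$

where $(x,u)\in\mathcal L$, $U^{\mathrm T}u\in\mathcal N$, $k\in\operatorname{relint}F$ and $t>0$. It acts between $C^1$ manifolds of the same dimension, $\dim O(r)+r$. Restrict it to the points with $(x,u)\in Z$ and

$$V\oplus UF_0=u^\perp .\tag{3.8}$$

For each $(x,u)\in Z$, condition (3.8) holds on a nonempty open set of the admissible $U$. The restricted domain therefore has positive measure.

Row operations remove the variation of $U$ from that of $y$. Hence the Jacobian is $t^m$ times a factor independent of $t$. This factor is not zero. Indeed, a vector in the kernel has $dU=0$, so that $v\perp UF_0$, and it satisfies $w=tU\,dk+Uk\,dt$. The component along $u$ gives $dt=0$. Then (3.8) gives $w=0$ and $dk=0$. Finally $v=v'$ is orthogonal to both $V$ and $UF_0$, so $v=0$.

Each point of the restricted domain gives a false minimum. By (3.8), we can choose $v\in u^\perp$, orthogonal to $UF_0$ and linear in $\xi$, whose projection on $V$ is $LJ\xi$. The support function of $UK$ is linear near $u$ in such directions. The expansion (3.5) thus holds with quadratic part $L|J\xi|^2+\frac12\xi^{\mathrm T}H\xi$, which is positive definite for large $L$.

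The data $U,y,x$ determine $t$ and $k$, and by (3.8) also $u$. The area formula now bounds $\mu_K(Z)$ below by a positive multiple of $\int_0^\infty t^m\,dt=\infty$. ∎

**Remark 1.** The simple eigenvalue in Theorem 1 cannot be dispensed with. Let $h$ parametrize part of the unit sphere in $\mathbb R^3$, with $u$ the outer normal, so that $C=I$. Let $K$ be the centred spheroid with semi-axes $1,1,b$, where $b<1$. Its radii of curvature are $1/\psi$ and $b^2/\psi^3$, which gives $\psi\,\omega_\infty(R)=(3\psi^2-b^2)/2$. The mean of $\psi^2$ is $(2+b^2)/3$. Hence both inequalities in (3.7) are equalities, and $\mu_K=\mu_{\mathbb B}$ on these pairs.

## 4. APPLICATIONS

**4.1. Locally nearest points.** Let $\Sigma\subset\mathbb R^r$ be a closed convex $C^2$ hypersurface with positive principal curvatures, and let $0\in\operatorname{int}K$. Denote by $n_K(U,y)$ the number of local minima of $\|U^{\mathrm T}(x-y)\|_K$ over $x\in\Sigma$.

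**Corollary.** *The integral $\iint(n_K-1)\,dy\,dU$ is smallest for $K=\mathbb B$, and is then finite. If the largest principal curvature of $\Sigma$ is simple at some point, only balls can attain the minimum.*

*Proof.* Apply Theorem 1 in charts, with $Z$ the set of points of $\Sigma$ paired with their outer normals. Here $m=0$, $C$ is the shape operator, and $\lambda$ is surface area. So $\mu_{\mathbb B}(Z)<\infty$.

A point $y$ outside $\Sigma$ has a nearest point at which the outer normal is not a multiplier. The integral is therefore at least $\mu_K(Z)$ minus the volume enclosed by $\Sigma$. For $\mathbb B$ and almost every $y$ there are no further local minima, so equality holds. ∎

**4.2. Random polynomial systems.** Let $r=n$, and let $h_1,\dots,h_n$ be independent Kostlan polynomials of degree $d$. These are centred Gaussian forms in $n+1$ variables with covariance $\langle x,x'\rangle^d$. Denote by $E(K)$ the expected number of false minima of $\|h(x)\|_K$ on $S^n$.

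**Theorem 3.** *As $n\to\infty$, uniformly in $d\ge2$,*

$$\inf_K E(K)\big/E(\mathbb B)\to1,$$

*where $K$ runs over all convex bodies in $\mathbb R^n$ containing the origin.*

*Proof.* The letter $\kappa$ denotes positive absolute constants, not always the same.

1. *The Kac–Rice formula.* Dilate the sphere by $\sqrt d$, and fix $x$ and $u$. Then $h(x)$ and $J$ have independent standard normal entries, and

$$H=\gamma G-\langle u,h(x)\rangle I,\qquad\gamma^2=1-1/d\in[\tfrac12,1).$$

Here $G$ is an independent symmetric Gaussian matrix, with variance $2$ on the diagonal and $1$ off it.

Given $J^{\mathrm T}u=0$, regard $J$ as an $N\times n$ matrix and put $W=JJ^{\mathrm T}$. In a suitable orthonormal basis,

$$J=(W^{1/2},0),\qquad H=\begin{pmatrix}H'&b\\b^{\mathrm T}&\eta\end{pmatrix},\qquad C=-W^{-1/2}(H'-bb^{\mathrm T}/\eta)\,W^{-1/2}.$$

The pair $(x,u)$ lies in $\mathcal L$ when $\eta>0$. By the proof of Lemma 7, distinct false minima are supplied by the zeros of

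$$(x,u,t)\mapsto\big(J^{\mathrm T}u,\ h(x)-t\nabla\psi(u)\big)$$

at which $\psi$, $\eta$ and $\Delta_t(R)$ are positive. The absolute Jacobian there is $\psi\,\eta\det W\,\Delta_t(R)$.

The matrix $W$ has density proportional to $e^{-\operatorname{tr}W/2}$ on the positive definite cone. Let $\mathbf E$ denote expectation with this density multiplied by $\det W$ and renormalized. Under $\mathbf E$, the matrix $W$ is Wishart with $N+3$ degrees of freedom. The facts about this law used below are in [15, Chapter 3]. Put

$$\Phi(t,R,\delta)=\mathbf E[\eta_+\Delta_t(R)],\qquad\text{with }H=\gamma G-\delta I .$$

The Kac–Rice formula [16] gives

$$E(K)\ge\Theta\,n\int\psi\int_0^\infty e^{-t^2|\nabla\psi|^2/2}\,\Phi(t,R,t\psi)\,dt\,du,\tag{4.1}$$

where $\Theta>0$ depends only on $n$ and $d$.

No smoothness of $K$ is needed here. Up to a null set, $S^N$ is a countable union of sets on which $\nabla\psi$ and its derivative agree with those of a $C^1$ map [14, 3.1.16]. On each such set the formula is the coarea formula in the finite-dimensional space of coefficients. For $K=\mathbb B$ there is equality in (4.1), since by Sard's theorem the critical points of positive level are almost surely nondegenerate.

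For $R\succ0$ we have

$$\det W\cdot\eta_+\Delta_t(R)=\det(tR)\,{\det}_+\big(H+J^{\mathrm T}(tR)^{-1}J\big).\tag{4.2}$$

So $\Phi$ is nonincreasing in $\delta$, and by continuity this holds for singular $R$ as well. We shall compare both expectations with

$$X(L)=\mathbf E[\eta_+\min(n\nu,L)],\qquad\text{taken at }\delta=0 .$$

2. *Lower bound for $E(K)$.* Dilating $K$, assume $\bar\psi=1$. Since $\psi(u)\ge\langle k,u\rangle_+$ for $k\in K$, we have $|\nabla\psi|\le\kappa\sqrt n$. Poincaré's inequality gives $\int\psi^2du\le\kappa$.

Fix a large $L$ and put $\omega=\omega_{L/n}(R)\le L$. By Lemma 6,

$$\int_{\psi\le L^2}\psi\,\omega\,du\ge1-e^{-L}-\kappa/L .$$

Restrict (4.1) to $\psi\le L^2$ and $t\le\varrho=L^3/n$. There the exponential factor is $1-o(1)$, and $t\psi\le\delta=L^5/n$.

Replacing $J$ by $OJ$ preserves its law and $\eta$, and conjugates $C$. We may therefore replace $\Delta_t$ by $\bar\Delta_t$. Apply (2.7) with $\theta=\omega\min(\nu,L/n)$, for which $\varrho/\theta\ge L$. This yields

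$$n\int_0^\varrho\Phi(t,R,\delta)\,dt\ge(1-e^{-L})\,\omega\,\mathbf E[\eta_+\min(n\nu,L)].$$

The laws of $\gamma G-\delta I$ and $\gamma G$ differ in total variation by $O(\delta\sqrt n)=o(1)$. The last integrand has bounded second moment under both laws, so its expectation is $X(L)+o(1)$. Thus, for fixed $L$ and uniformly in $K$ and $d$,

$$E(K)/\Theta\ge(1-\kappa/L)\,X(L)-o(1).\tag{4.3}$$

3. *Upper bound for $E(\mathbb B)$.* For $R=I$ the right side of (4.2) equals

$${\det}_+(W+tH')\,\big(\eta-t\,b^{\mathrm T}(W+tH')^{-1}b\big)_+ .$$

Take $W+tH'$ as the variable of integration, and drop the constraint that the original $W$ be positive definite. This gives

$$\Phi(t,I,t)\le\mathbf E\,e^{t\operatorname{tr}H'/2}\cdot\mathbf E(\eta-t\,b^{\mathrm T}W^{-1}b)_+ .$$

The first factor is $\exp(Nt^2(\gamma^2/4-1/2))\le1$. The variable $b^{\mathrm T}W^{-1}b$ is independent of $\eta$ and is distributed as $\gamma^2\chi_N^2/\chi_4^2$, with independent numerator and denominator. Since $(\eta-s)_+\le\eta_+^3/s^2$, we get $\Phi(t,I,t)\le\kappa/(nt)^2$ for $n\ge6$. The range $t>L_0/n$ therefore contributes at most $\kappa/L_0$ to $E(\mathbb B)/\Theta$.

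The remaining range contributes at most $\mathbf E[\eta_+S]$, taken at $\delta=0$, where

$$S=n\int_0^{L_0/n}\Delta_t(I)\,dt\le n\nu .$$

Let $\rho_j$ be the eigenvalues of $W^{-1}$. For $\eta>0$, Hadamard's inequality in an eigenbasis of $W$ gives

$$\Delta_t(I)\le\prod_j(1+t\rho_j|H'_{jj}|).$$

The product is independent of $\eta$. Given $W$, its $L^{3/2}$ norm is at most $\det(I+2tW^{-1})$.

A principal minor of $W^{-1}$ of order $k$ is the reciprocal of a product of independent variables $\chi_4^2,\dots,\chi_{k+3}^2$. Its $L^{3/2}$ norm is thus at most $\kappa^k$. Hence the product has $L^{3/2}$ norm at most $(1+\kappa t)^N\le e^{\kappa L_0}$. It follows that $\mathbf E[\eta_+S^{3/2}]\le\kappa(L_0)$, a number depending only on $L_0$. As $S\le\min(n\nu,L)+S^{3/2}/\sqrt L$, we obtain

$$E(\mathbb B)/\Theta\le X(L)+\kappa(L_0)/\sqrt L+\kappa/L_0 .\tag{4.4}$$

4. *$X(L)$ is bounded away from zero.* The event $\eta\ge1$ has probability bounded below and is independent of $W,H',b$. Given this event, the mean of $|\operatorname{tr}C|+(\operatorname{tr}C^2)^{1/2}$ is at most $\kappa\,\mathbf E\operatorname{tr}W^{-1}=\kappa N/2$. With conditional probability at least $\frac12$, this quantity is therefore at most $\kappa n$. In that case

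$${\det}_+(I-tC)\ge\exp(-t\operatorname{tr}C-t^2\operatorname{tr}C^2)\ge e^{-1}\qquad\text{for }t\le1/(2\kappa n).$$

So $X(L)\ge X(1)$ is bounded below by a positive absolute constant.

In (4.3) and (4.4), choose first $L_0$, then $L$, and then $n$ large. This shows that $\inf_KE(K)/E(\mathbb B)\ge1-o(1)$. The choice $K=\mathbb B$ gives the opposite bound. ∎

**4.3. Conclusion.** For local minima, averaged over right-hand sides and orthogonal mixing of the equations, the comparison suggested in [1] goes in favour of least squares. This does not exclude an advantage of a minimax method for a particular system in particular coordinates. We have not counted saddle points, measured basins of attraction, or treated merit functions with non-homothetic level sets. Where $\operatorname{rank}J<r-1$, we have proved (3.6) only for polytopes and for bodies with $R\succ0$ almost everywhere.

## Summary

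A $C^2$ system of $r\ge2$ equations is treated by minimizing a convex gauge of its residual. The strict local minima that are not roots are counted on average over right-hand sides and orthogonal transformations of the equations. Where the Jacobian has rank $r-1$, every gauge has at least as many of them as the sum of squares has nondegenerate ones. The same holds for every rank if the unit body has positive radii of curvature in almost every direction. If the least-squares mean is finite and the largest curvature of the system is simple on a set of positive measure, only balls can give equality. For polytopes, including both minimax formulations, the mean is infinite wherever the least-squares mean is positive. For square Kostlan systems of a common degree at least two, least squares minimizes the expected number of false minima over all gauges up to a factor tending to one as the dimension grows.
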